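# Thermodynamic Cost of Graded Hidden Neurons in Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The many-body couplings of Dense Associative Memories (DenseAMs) are usually justified by a layer of fast hidden neurons with pairwise synapses. We ask what recall costs when these neurons share the heat bath of the visible ones. We couple $N$ binary neurons to graded (convex-potential) hidden neurons that do not interact with each other and that equilibrate between flips. A hidden neuron that can respond by more than its own thermal noise hinders flips even while idle. With $M$ such responsive neurons, any process of duration $T\ge1$ that flips each visible neuron with probability at least $\delta$ produces entropy at least $\delta M/(32N)-N\ln(eT)$. For networks of polynomial size with preassigned activation functions, which must correct errors on every visible neuron, we obtain limits valid for all learning rules. Bounded time and $O(N)$ entropy production allow only $O(N^2\ln N)$ random memories. At much larger polynomial loads $p$, with responsive hidden neurons and a sufficiently long fixed recall time, the least entropy production is of order $p/N$, up to a factor $\ln N$. Finally, for the standard realization of the DenseAM of even order $k\ge4$, we derive the exact mean field dynamics and work at loads of order $N^{2-2/k}$, and show that relaxation freezes at polynomial loads beyond this scale.

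## I. Introduction

A Hopfield network of $N$ neurons stores a number of random memories proportional to $N$ [2]. DenseAMs raise this to order $N^{k-1}$ by coupling $k$ neurons at a time [3]. Since synapses join only two neurons, these couplings are normally read as an effective theory. Krotov and Hopfield obtained them from pairwise synapses to $M$ fast, noiseless hidden neurons, giving a capacity $\min(N^{k-1},M)$ [4].

Rooke, Krotov, Balasubramanian and Wolpert recently computed the work and entropy production of DenseAMs under Glauber dynamics [1]. In their mean field theory, recall takes bounded time and produces $O(N)$ entropy, independently of the load $p$ when $p\ll N^{k-1}$. They too motivate the many-body energy by omitted intermediate neurons. Does recall remain this cheap when those neurons are restored and placed in the same bath? If not, can better weights, activation functions or driving make it cheap again?

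Equilibrium phases of networks with hidden layers have been analyzed in [6,7], and barriers to their alternating Gibbs sampling in [8]. Analog DenseAM circuits have been reported to run in constant time with energy linear in system size [5], but they contain powered amplifiers. Threshold hidden neurons can encode exponentially many memories built from shared components [10], whereas our memories are independent. Closest to our mechanism is Clark's observation that the self-coupling of a noiseless DenseAM at saturation diverges for even interaction order [9]. The self-coupling studied here is forced by thermal noise, for every convex potential.

We present three main results for fast, graded, mutually uncoupled hidden neurons. **(1)** We bound the entropy production from below by the number of responsive hidden neurons, for arbitrary weights and driving. **(2)** For networks of polynomial size that correct every visible neuron, we derive a tradeoff between capacity, dissipation and time that holds for all learning rules. For responsive neurons and fixed time, we attain it up to a logarithm. **(3)** We solve the dynamics of polynomial DenseAMs of even order $k\ge4$ at the load $N^{2-2/k}$ where the hidden layer first slows recall.

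The physical effect is Onsager's reaction field [11], which creates a barrier like the reorganization barrier of Marcus [12]. The proofs use a moment inequality of Bubeck and Eldan [15], a convexity step familiar from thermodynamic speed limits [13,14], and Maurey's sampling method [16].

Sec. II defines the networks. Sec. III bounds the fluctuations of one hidden neuron, and Sec. IV derives the dynamical consequences. Sec. V discusses the assumptions. Longer proofs are in the Appendices.

## II. Background

### A. Memory Networks with Hidden Neurons

We take visible spins $\sigma_i=\pm1$, $i\le N$, and hidden outputs $y_a\in\mathbb R$, $a\le M$. In thermal units the energy is

$$\beta\mathcal H=\sum_a\big[V_a(y_a)-y_a(w_a\cdot\sigma+b_a)\big]-\tfrac12\sigma^TJ\sigma-\big(d+h(t)\big)\cdot\sigma. \tag{1}$$

Here $J$ is symmetric with zero diagonal, $b$ and $d$ are biases, and $h(t)$ is a bounded, piecewise smooth driving field.

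Hidden neurons are **graded**: each $V_a:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex. The activation function is the inverse of $V_a'$, so this is the monotonicity condition of [4]. We assume that

$$K_a(x)=\ln\int e^{(x+b_a)y-V_a(y)}\,dy$$

is finite for all real $x$. In equilibrium at fixed $\sigma$, the $y_a$ are independent and log-concave, with mean $K_a'(w_a\cdot\sigma)$ and variance $K_a''(w_a\cdot\sigma)$.

Hidden neurons are also **fast**, as in the derivation of DenseAMs in [4]. We take the standard averaged dynamics [17] as the definition of this limit. Spin $i$ flips at its Glauber rate averaged over the hidden layer:

$$\Gamma_i(\sigma,t)=\mathbb E\big[\psi(\sigma_ig_i)\mid\sigma\big],\qquad \psi(g)=\frac1{1+e^{2g}},\qquad g_i=\sum_aw_{ai}y_a+(J\sigma)_i+d_i+h_i(t). \tag{2}$$

Equivalently, each spin has a rate-one clock. When it rings, $y$ is drawn afresh and $\sigma_i$ is set to $\pm1$ with probability $(1\pm\tanh g_i)/2$. These rates obey detailed balance for

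$$\beta\mathcal H_{\rm eff}=-\sum_aK_a(w_a\cdot\sigma)-\tfrac12\sigma^TJ\sigma-(d+h)\cdot\sigma .$$

The memories $\Xi=(\xi^1,\dots,\xi^p)$ are independent and uniform in $\{\pm1\}^N$, with alignments $\phi^\mu=\xi^\mu\cdot\sigma/N$. A cue $\zeta^\mu$ is obtained by flipping each entry of $\xi^\mu$ independently with probability $\gamma\in(0,\tfrac12)$.

### B. Stochastic Thermodynamics

Let $S_i$ flip spin $i$. An edge $e=\{\sigma,S_i\sigma\}$ carries fluxes $j_e=P(\sigma,t)\Gamma_i(\sigma,t)$ and $j'_e=P(S_i\sigma,t)\Gamma_i(S_i\sigma,t)$. The total entropy production over $[0,T]$ is

$$\Delta S=\beta(W-\Delta F)=\int_0^T\sum_e(j_e-j'_e)\ln\frac{j_e}{j'_e}\,dt, \tag{3}$$

where $W$ is the mean work and $F$ the nonequilibrium free energy. Without driving, $\Delta S$ is the change in Shannon entropy plus the decrease in $\langle\beta\mathcal H_{\rm eff}\rangle$. In that case

$$\Delta S\le N\ln2+\max_\sigma\beta\mathcal H_{\rm eff}-\min_\sigma\beta\mathcal H_{\rm eff}. \tag{4}$$

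Below, $c$ and $C$ are positive constants that depend only on quantities declared fixed.

## III. Equilibrium Behaviour of a Hidden Neuron

A large memory is cheap to operate if the neurons coding for irrelevant memories stay quiet. We first show that a useful graded neuron cannot be very quiet.

The input to neuron $a$ lies in $[-L_a,L_a]$, where $L_a=\|w_a\|_1$. Define

$$s_a(x)=\sqrt{K_a''(x)},\qquad s_a=\min_{|x|\le L_a}s_a(x),\qquad \lambda_a=L_as_a .$$

Call the neuron **responsive** if $K_a'(L_a)-K_a'(-L_a)\ge s_a$. This asks only that the whole visible layer be able to move its mean output by its smallest thermal standard deviation.

**Lemma 1.** *The function $1/s_a(x)$ is 1-Lipschitz on $\mathbb R$. A responsive neuron has $\lambda_a\ge1/4$.*

*Proof.* A centered real log-concave variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ [15, Lemma 2]. Applied to $\pm(y_a-\mathbb Ey_a)$, this gives $|K_a'''|\le2(K_a'')^{3/2}$, which is the first claim.

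Suppose $\lambda_a<1/4$, and let $x_0$ attain the minimum $s_a$. Then $s_a(x)\le s_a/(1-s_a|x-x_0|)$ on $[-L_a,L_a]$, so

$$K_a'(L_a)-K_a'(-L_a)\le\int_0^{2L_a}\frac{s_a^2\,dx}{(1-s_ax)^2}=\frac{2\lambda_a}{1-2\lambda_a}\,s_a<s_a.\qquad\square$$

The smallest fluctuations of the hidden layer define a **reaction barrier** $R_i=\sum_aw_{ai}^2s_a^2$ for each visible neuron. Let $M_{\rm r}$ be the number of responsive neurons. Since $\|w_a\|_2^2\ge L_a^2/N$,

$$\sum_iR_i\ \ge\ \frac1N\sum_a\lambda_a^2\ \ge\ \frac{M_{\rm r}}{16N}. \tag{5}$$

## IV. Dynamics and Stochastic Thermodynamics

### A. Entropy Production of Driven and Relaxing Networks

A fluctuating neuron is also polarizable. Each spin polarizes the hidden layer, which then holds the spin in its current state. An external field cannot remove this effect.

**Lemma 2.** *For every $\sigma$, $i$ and $t$, $\ \Gamma_i(\sigma,t)\,\Gamma_i(S_i\sigma,t)\le\frac14e^{-R_i}$.*

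*Proof.* Put $x_a=\sum_{l\ne i}w_{al}\sigma_l$ and $g^0=(J\sigma)_i+d_i+h_i$. Neither depends on $\sigma_i$. From $\psi(g)\le\frac12e^{-g}$,

$$\Gamma_i(\sigma,t)\le\tfrac12\exp\Big(-\sigma_ig^0+\sum_a\big[K_a(x_a)-K_a(x_a+\sigma_iw_{ai})\big]\Big).$$

Multiply the bounds for $\sigma_i=\pm1$. The term $g^0$ cancels, and $K_a(x_a+w_{ai})+K_a(x_a-w_{ai})-2K_a(x_a)\ge w_{ai}^2s_a^2$. $\square$

Every edge thus has a slow direction, and a fast flip must be strongly irreversible. **This gives our first result.**

**Theorem 1.** *Run the dynamics (2) for time $T$, with any initial distribution and any driving. Let $\delta_i$ be the probability that spin $i$ flips at least once. Then*

$$\Delta S\ \ge\ \sum_i\delta_i\Big(\frac{R_i}2-\ln T\Big)-N. \tag{6}$$

*In particular, if $T\ge1$ and $\delta_i\ge\delta$ for every $i$, then*

$$\Delta S\ \ge\ \frac{\delta M_{\rm r}}{32N}-N\ln(eT). \tag{7}$$

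*Proof.* Fix $i$, and let $\Delta S_i\ge0$ be the contribution to (3) of the edges that flip spin $i$. At each time, label the fluxes on each such edge so that $j_e'$ belongs to the smaller rate. Let $n$ and $n'$ be the time integrals of $\sum_ej_e$ and $\sum_ej'_e$ over these edges.

The expected number of flips is $n+n'\ge\delta_i$. Lemma 2 gives $n'\le\frac12Te^{-R_i/2}$. Hence

$$z:=\ln\frac{\delta_i}{2n'}\ \ge\ \frac{R_i}2-\ln T+\ln\delta_i .$$

The log-sum inequality gives $\Delta S_i\ge(n-n')\ln(n/n')$. If $z\ge0$, then $n-n'\ge\delta_i(1-e^{-z})$ and $n/n'\ge e^z$, so $\Delta S_i\ge\delta_i(z-1)$. If $z<0$, this last bound is trivial.

Sum over $i$ and use $\delta_i(\ln\delta_i-1)\ge-1$ to obtain (6). Eq. (7) follows from (5). $\square$

Eq. (6) is linear in $\Delta S$ and the $\delta_i$, so it survives averaging over cues and target memories. Eq. (7) contains no temperature, weights or activation functions. A network with $M_{\rm r}\gg N^2$ must either produce entropy of order $M_{\rm r}/N$ or run for a time exponential in $M_{\rm r}/N^2$.

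### B. Tradeoffs between Capacity, Dissipation and Time

Theorem 1 settles the case of one responsive neuron per memory. A learning rule might instead share hidden neurons among memories, or use very many neurons that are individually unresponsive. We now allow both.

A **design** consists of the following, all chosen before the memories are drawn:

- the number $M$, the convex potentials $V_a$, and a duration $T\ge1$;
- a learning rule, which is any measurable map from $\Xi$ to $(w,b,J,d)$;
- an operator, who recalls memory $\mu$ by choosing an initial distribution and a protocol $h(t)$ as a function of $O_\mu=(\zeta^\mu,\xi^1,\dots,\xi^{\mu-1})$.

This includes both modes of operation in [1]: relaxing from the cue, and driving the network from the previous memory.

A design has **size exponent $A$** if $M$, $T$, the magnitudes of all learned parameters, and all moments $\mathbb E[y_a^2\mid\sigma]$ are at most $N^A$. The precision of the parameters is unrestricted.

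Fix $\epsilon\in(0,\gamma)$. For given $\Xi$, the network **recalls at cost $\Delta S$** if $\mathbb P(\sigma_i(T)\ne\xi_i^\mu)\le\epsilon$ for each $i$, and the mean entropy production is at most $\Delta S$. Both quantities are averaged over a uniform $\mu$, the cue and the thermal noise.

**Theorem 2.** *Fix $\epsilon$, $\gamma$ and $A$, and let $N$ be large. Suppose a design of size exponent $A$ recalls at cost $\Delta S$ with probability at least $1/2$ over $\Xi$.*

*(a) If all its hidden neurons are responsive, then*

$$p\le C\,N\ln N\,\big[\Delta S+N\ln(eT)\big]. \tag{8}$$

*(b) Without that assumption, $p\le C\,N^2\ln N\,(T+\Delta S/N)^7$.*

The proof is in Appendix A. Cheap recall forces small barriers, and small barriers allow the flip rates to be approximated from a short description. That description must nevertheless carry order $N$ bits about each memory.

By (b), **the bounded time and extensive dissipation found in [1] are possible in these designs only for $p=O(N^2\ln N)$.**

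The bound (8) is nearly attained by threshold-linear neurons. Take

$$M=p,\qquad w_\mu=\xi^\mu/N,\qquad b=d=0,\qquad J=0, \tag{9}$$

with $V(y)=\theta|y|+y^2/(2\beta N)$ and $\theta=(1-2\gamma)/4$.

**Theorem 3.** *Fix $\epsilon$, $\gamma$, $A$ and $T\ge\ln(4/\epsilon)$. Let $N^2\le p\le N^A$ and $\beta=C_0p/N^2$, with $C_0$ a large enough constant. This design has bounded size exponent and responsive hidden neurons. With probability tending to one over $\Xi$, relaxation from the cue recalls at cost $Cp/N$.*

The proof is in Appendix B. Consider polynomial loads $p\gg N^2\ln N$, a fixed $T\ge\ln(4/\epsilon)$, and responsive designs with a fixed, large enough size exponent. Theorems 2 and 3 place their least cost in the range

$$c\,\frac p{N\ln N}\ \le\ \Delta S_{\min}\ \le\ C\,\frac pN .$$

### C. Dynamics of Polynomial Networks

The usual realization of a polynomial DenseAM slows down well before $p\sim N^2$. Fix $\beta$ and an even $k\ge4$. Use (9) with

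$$V(y)=U(y/\ell),\qquad U(Y)=(k-1)|Y/k|^{k/(k-1)},\qquad \ell=(\beta N)^{1/k}. \tag{10}$$

Minimizing (1) over $y$ at zero field gives $\mathcal H=-N\sum_\mu(\phi^\mu)^k$, the energy of [1]. Let $v$ be the variance of the density proportional to $e^{-U}$. With $G$ a standard Gaussian, define

$$\rho_N=v\beta^{2/k}\frac{p}{N^{2-2/k}},\qquad \kappa_\rho(g)=e^{-\rho/2}\cosh g\ \,\mathbb E\,\mathrm{sech}(g+\sqrt\rho\,G).$$

When $q$ memories are cued, we group the spins by their type $\alpha=(\xi_i^\mu,\zeta_i^\mu)_{\mu\le q}$. Let $\pi_\alpha$ be the probability of type $\alpha$, and $m_\alpha$ the mean spin in that group.

**Theorem 4.** *Consider the network (9)–(10) with $p\le N^A$, for fixed $A$.*

*(a) Suppose $\rho_N\to\rho\in[0,\infty)$. Fix $q$, $T$ and $C^1$ controls $u^\mu(t)$. Drive with $h=\beta\sum_{\mu\le q}u^\mu\zeta^\mu$, starting from $\xi^1$ or $\zeta^1$. Then the $m_\alpha$ converge in probability, uniformly on $[0,T]$, to the solution of*

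$$\dot m_\alpha=\kappa_\rho(g_\alpha)\,(\tanh g_\alpha-m_\alpha),\qquad g_\alpha=\beta\sum_{\mu\le q}\big[k\xi^\mu_\alpha(\phi^\mu)^{k-1}+u^\mu\zeta^\mu_\alpha\big], \tag{11}$$

*where $\phi^\mu=\sum_\alpha\pi_\alpha\xi^\mu_\alpha m_\alpha$. The mean work per neuron converges to $-\int_0^T\sum_{\mu,\alpha}\dot u^\mu\pi_\alpha\zeta^\mu_\alpha m_\alpha\,dt$.*

*(b) Suppose $\rho_N\to\infty$. There is $c=c(k)>0$ such that the following holds for $T\le e^{c\rho_N}$. Any driving that flips an expected fraction $\delta$ of the spins has $\Delta S\ge(c\delta\rho_N-1)N$. Without driving, with probability tending to one over $\Xi$, the expected fraction of spins that ever flip is $o(1)$, uniformly in the initial state.*

The proof is in Appendix C. Since $\kappa_0=1$, Eq. (11) recovers the mean field dynamics of [1] for $p\ll N^{2-2/k}$. For $\rho>0$ the stationary states are unchanged, but the mobility is at most $e^{-\rho/2}\cosh g$. Relaxation from one cue, for instance, obeys

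$$\dot\phi=\kappa_\rho(\beta k\phi^{k-1})\,\big[\tanh(\beta k\phi^{k-1})-\phi\big].$$

The slowdown is therefore invisible in the equilibrium equations. For $k=4$ it begins at $p\sim N^{3/2}$, far below the nominal capacity $N^3$.

## V. Discussion

A graded neuron able to signal a memory must fluctuate when that memory is absent. These fluctuations make the hidden layer polarizable, and the visible spins must then overcome their own reaction fields. The cost of recall thus depends on how many memories are stored, including those that are never cued.

Convexity is essential. If the neurons of Theorem 3 are replaced by two-state units with an extensive gap, recall costs only $O(N)$ at every polynomial load (Appendix B). Within this model, all-or-none hidden neurons have an unbounded thermodynamic advantage over graded ones.

The other assumptions also limit the results. We require every visible neuron to be correctable, because a spin that never has to flip can have an arbitrarily large barrier at no cost. We do not treat hidden neurons of finite speed, lateral interactions such as softmax normalization, or active elements that break detailed balance. We do not know whether the factor $\ln N$ in (8) is necessary, and we have not optimized the exponent in Theorem 2(b).

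## Appendix A: Capacity under Arbitrary Learning Rules

We use one Gaussian approximation. A real log-concave variable with standard deviation $t$ has third absolute central moment at most $Ct^3$ [18]. Let $X_a$ be independent log-concave variables with standard deviations $t_a$. Let $G'$ be Gaussian with mean $\sum_a\mathbb EX_a$, and let $Y$ be independent of these variables. Since $\psi$ has bounded derivatives, Lindeberg's one-at-a-time replacement gives

$$\Big|\mathbb E\psi\Big(Y+\sum_aX_a\Big)-\mathbb E\psi(Y+G')\Big|\le C\Big(\sum_at_a^3+\Big|\mathrm{Var}\,G'-\sum_at_a^2\Big|\Big). \tag{A1}$$

We now prove Theorem 2. We may assume $p\ge N$.

### 1. Recall forces small barriers

Any guess of $\xi_i^\mu$ from $O_\mu$ errs with probability at least $\gamma$. The quantity $\mathbb P(\sigma_i(0)\ne\xi_i^\mu\mid\Xi)$ depends only on $\xi^1,\dots,\xi^\mu$, and its mean given the earlier memories is therefore at least $\gamma$. By Azuma's inequality, its average over $\mu$ is at least $(\gamma+\epsilon)/2$ for all $i$, except with probability $Ne^{-cp}$.

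Hence there is an event $\mathcal E$, determined by $\Xi$ and of probability at least $1/3$, on which the network recalls and every spin has mean flip probability at least $\delta=(\gamma-\epsilon)/2$. On $\mathcal E$, Eqs. (5) and (6) give

$$\frac1N\sum_iR_i\le\bar R,\qquad\sum_a\lambda_a^2\le N^2\bar R,\qquad \bar R:=\frac2\delta\Big(\frac{\Delta S}N+\ln(eT)\Big)\ge1. \tag{A2}$$

### 2. Small barriers give a short description

Let $\eta=c_0/T^2$, with $c_0$ a small constant. For $\Xi\in\mathcal E$ we use independent coin tosses to build a message $Z$. It will determine rates $\tilde\Gamma_i\in[0,1]$ such that, for each $\sigma$ and each value of $h$,

$$\frac1N\sum_i\mathbb E_{\rm coins}|\tilde\Gamma_i-\Gamma_i|\le\eta. \tag{A3}$$

Put $\lambda_0=c_1\eta/\bar R\le1/4$, and call neuron $a$ *weak* if $\lambda_a<\lambda_0$. By Lemma 1, a weak neuron satisfies

$$s_a\le s_a(x)\le\frac{s_a}{1-2\lambda_0}\le2s_a\qquad(|x|\le L_a).$$

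We modify the field $g_i$ in three steps.

*Gaussian replacement.* Replace $\sum_{\rm weak}w_{ai}y_a$ by a Gaussian with the same mean and with the state-independent variance $\sum_{\rm weak}w_{ai}^2s_a^2$. Since $|w_{ai}|s_a\le\lambda_0$, Eq. (A1) bounds the change in $\Gamma_i$ by $C\lambda_0R_i$.

*Sampling.* The mean of this Gaussian is $\sum_{\rm weak}w_{ai}K_a'(0)+\sum_{\rm weak}w_{ai}D_a$, where

$$D_a=K_a'(w_a\cdot\sigma)-K_a'(0),\qquad|D_a|\le4s_a\lambda_a .$$

Set $n_a=\min(M,\lfloor\lambda_0^2/\lambda_a^2\rfloor)$. In the second sum, keep term $a$ independently with probability $1/n_a$, and multiply it by $n_a$ if kept. This estimate is unbiased, with variance at most $\sum_an_aw_{ai}^2D_a^2\le16\lambda_0^2R_i$. The mean absolute change in $\Gamma_i$ is at most $C\lambda_0\sqrt{R_i}$.

By (A2), these two errors average over $i$ to at most $C\lambda_0\bar R$. This is below $\eta/2$ for small $c_1$.

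*Rounding.* The message lists the label, weights and bias of every neuron that is not weak or was kept, with $n_a$ for the kept ones. It also lists $J$ and $d$, and for each $i$ the constant part of the Gaussian mean and the Gaussian standard deviation. All these numbers are polynomially bounded. Round them to multiples of $N^{-A'}$.

To bound the effect, note that the law of $y_a$ increases stochastically with its total input. Two such laws can thus be coupled so that $\mathbb E|y_a-y_a'|$ equals the difference of their means. At every input used above, $s_a(x)\le2N^{A/2}$. By Lemma 1 it stays below $4N^{A/2}$ within the rounding distance. The rates therefore change by at most $N^{C-A'}$, with $C$ depending only on $A$. This is below $\eta/2$ for large $A'$, proving (A3).

Let $n$ be the number of listed neurons. In case (a) no neuron is weak, and (A2) with Lemma 1 gives $n=M\le16N^2\bar R$. In general, a neuron is listed with probability at most $1/M+2\lambda_a^2/\lambda_0^2$, so $\mathbb En\le CN^2\bar R^3T^4$.

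Off $\mathcal E$, let $Z$ be a special symbol and set $n=0$. Each listed number takes $O(\ln N)$ bits, so the Shannon entropy of the message obeys

$$H(Z)\le CN\ln N\,(N+\mathbb En). \tag{A4}$$

### 3. The description must contain the memories

Clip $\tilde\Gamma_i$ to $[\eta,1-\eta]$. The bound in (A3) becomes $2\eta$. For $\tilde r$ in this interval, the relative entropy of Bernoulli laws satisfies

$$D(r\|\tilde r)\le2|r-\tilde r|\ln(1/\eta).$$

Indeed, for $r>\tilde r$, convexity bounds it by $(r-\tilde r)\ln(1/\tilde r)/(1-\tilde r)$, and the factor multiplying $r-\tilde r$ decreases in $\tilde r$. The other case is symmetric.

Condition on $\mathcal E$. Let $X$ record the initial state, clock rings and update outcomes during recall of memory $\mu$. Let $Q$ be the law of this record when the flip probabilities are $\tilde\Gamma_i$. The law $Q$ is determined by $(Z,O_\mu)$, and the coins are independent of the true run given $\Xi$. The chain rule for relative entropy then yields

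$$I(\xi^\mu;X\mid Z,O_\mu)\le\mathbb E\,D\big(P_{X|\Xi,O_\mu}\,\|\,Q\big)\le4NT\eta\ln\frac1\eta\le4N\sqrt{c_0}.$$

The record determines $\sigma(T)$. Let $h_2$ be the binary entropy, and $\epsilon_\mu$ the mean final error fraction given $\mathcal E$. Then

$$H(\xi^\mu\mid Z,O_\mu,\mathcal E)\le4N\sqrt{c_0}+Nh_2(\epsilon_\mu),\qquad\frac1p\sum_\mu\epsilon_\mu\le\epsilon .$$

Off $\mathcal E$, the corresponding entropy is at most $Nh_2(\gamma)$, because the cue noise is independent of $\Xi$. Without conditioning on $\mathcal E$ or $Z$, we have $H(\xi^\mu\mid O_\mu)=Nh_2(\gamma)$.

The cue noise is in fact independent of $(\Xi,Z)$, which gives the second inequality below. Concavity of $h_2$ gives the third:

$$H(Z)\ge\sum_\mu I(Z;\xi^\mu\mid\xi^1,\dots,\xi^{\mu-1})\ge\sum_\mu I(Z;\xi^\mu\mid O_\mu)\ge\frac{pN}3\big[h_2(\gamma)-h_2(\epsilon)-4\sqrt{c_0}\big].$$

Here $c_0$ is chosen so that the bracket is positive. Comparison with (A4) gives $p\le C\ln N\,(N+\mathbb En)$. The two bounds on $n$, together with $\bar R\le C(T+\Delta S/N)$, prove (a) and (b). $\square$

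## Appendix B: Threshold-Linear Networks

### 1. Random memories

Let $B=\sum_\mu\xi^\mu(\xi^\mu)^T-pI$. For $p\le N^A$, the following hold with probability tending to one.

**(P1)** $\|B\|\le C(N+\sqrt{pN})$. Consequently $\sum_\mu(\phi^\mu)^2\le C(1+p/N)$ for all $\sigma$.

**(P2)** For every $\sigma$ and $n$, the $n$th largest $|\phi^\mu|$ is at most $a_n:=C\big(n^{-1/2}+\sqrt{\ln N/N}\big)$.

**(P3)** $|\xi^\mu\cdot\xi^\nu|\le N^{2/3}$ for all $\mu\ne\nu$.

(P1) is the sample covariance bound [19, Theorem 4.6.1], and (P3) follows from Hoeffding's inequality. For (P2), fix $\sigma$, a set of $n$ memories, and $n$ signs. The signed sum of these alignments exceeds $na_n$ with probability at most $e^{-nNa_n^2/2}$. Take a union bound over the at most $2^N(2p)^n$ choices, and then over $n$.

### 2. Proof of Theorem 3

Assume (P1)–(P3). The function $K$ is even. For $|\phi|\le\theta/2$, the density of $y$ is at most $Ce^{-\theta|y|/2}$, uniformly in $\beta N\ge1$. In this range,

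$$K''(\phi)\le C,\qquad K'(\phi)=K''(0)\phi+O(\phi^2),$$

with constants independent of $\beta$.

For every $\phi$, strong convexity of $V$ bounds the mean square distance of $y$ from its mode by $\beta N$. For $\phi\ge\theta$, the mode is $\beta N(\phi-\theta)$. It follows that $K''\le\beta N$, that the neurons are responsive, and that the size exponent is bounded.

*One update.* Fix the target $\mu$. Call $\sigma$ *good* if $\phi^\mu\ge2\theta$ and $|\phi^\nu|\le\theta/2$ for all $\nu\ne\mu$. By (P1) and $p\ge N^2$,

$$\Big|\sum_\nu\xi_i^\nu\phi^\nu\Big|=\frac{|p\sigma_i+(B\sigma)_i|}N\le\frac{p+\sqrt N\|B\|}N\le\frac{Cp}N .$$

Thus in a good state the field $N^{-1}\sum_{\nu\ne\mu}\xi_i^\nu y_\nu$ has mean and variance $O(p/N^2)$. It exceeds $\beta\theta/4$ in magnitude with probability at most $C/C_0^2$. Meanwhile $y_\mu/N\ge\beta\theta/2$ with probability $1-o(1)$.

Given $\eta>0$, we can therefore choose $C_0$ so that an update in a good state sets $\sigma_i=\xi_i^\mu$ with probability at least $1-\eta$. Call any other outcome a *mistake*. Take $\eta T\le\min(\theta/16,\epsilon/4)$.

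*The trajectory.* Let $\sigma^\circ(t)$ use the same cue and clocks, but make no mistakes. Its coordinates are independent, with means $(1-2\gamma e^{-t})\xi_i^\mu$. Apply Hoeffding's inequality and (P3) on a time grid of mesh $N^{-1/3}$. With probability $1-o(1)$, every grid interval contains $o(N)$ rings and

$$\phi^\mu(\sigma^\circ(t))\ge4\theta-o(1),\qquad\max_{\nu\ne\mu}|\phi^\nu(\sigma^\circ(t))|=o(1)\qquad(t\le T).$$

The number of mistakes up to and including the first exit from the good set is dominated by a Poisson variable of mean $\eta NT$. With probability $1-o(1)$ it is at most $2\eta NT$. The alignments of $\sigma$ and $\sigma^\circ$ then differ by at most $4\eta T\le\theta/4$, so no exit occurs.

For each $i$, the final error probability is therefore at most $e^{-T}+\eta T+o(1)\le\epsilon$. These estimates are uniform in $\mu$.

*The cost.* By (P2), in any state only a bounded number of alignments exceed $\theta/2$ in magnitude. Each has $0\le K(\phi^\nu)-K(0)\le\beta N/2$. The others contribute at most $C\sum_\nu(\phi^\nu)^2\le Cp/N$ in total. Eq. (4) gives $\Delta S\le Cp/N$. $\square$

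### 3. Two-state neurons

Instead let $y_\mu\in\{0,\beta N\}$, with energy $(\theta-\phi^\mu)y_\mu$ and $\beta$ a large constant. In a good state, exactly the target neuron is on, except with probability $pe^{-\beta N\theta/2}$. The trajectory argument then applies unchanged.

Now $K(\phi)=\ln(1+e^{\beta N(\phi-\theta)})$. By (P2), the range of $\beta\mathcal H_{\rm eff}$ is $O(N)$. Hence $\Delta S=O(N)$ for all $p\le N^A$.

## Appendix C: Mean Field Theory for Polynomial Networks

For the potential (10), $K(\phi)=\Lambda(\ell\phi)+\text{const}$, where $\Lambda(z)=\ln\int e^{zY-U(Y)}dY$. This function is even and smooth, with $\Lambda''>0$ and $\Lambda''(0)=v$. Note that $\rho_N=v\ell^2p/N^2$.

Substituting $Y=z^{k-1}t$ turns the exponent into $z^k(t-U(t))$, which has a nondegenerate maximum at $t=k$. As $z\to\infty$, Laplace's method gives

$$\Lambda\sim z^k,\qquad\Lambda'\sim kz^{k-1},\qquad\Lambda''\sim k(k-1)z^{k-2}.$$

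Therefore

$$\inf_z\Lambda''(z)>0,\qquad|\Lambda''(z)-v|\le C(z^2+z^{k-2}). \tag{C1}$$

We assume (P1) and (P2) throughout.

### 1. Flip rates at the critical load

Suppose $\rho_N\to\rho<\infty$. Let $\omega=\max_{\nu>q}|\phi^\nu|$ and $f(g)=\mathbb E\psi(g+\rho+\sqrt\rho\,G)$. Evaluate the fields $g_\alpha$ of (11) at the actual alignments of $\sigma$. We claim that, uniformly in $\sigma$ and $t$,

$$\frac1N\sum_i\big|\Gamma_i(\sigma,t)-f(\sigma_ig_{\alpha(i)})\big|\le C\omega+o(1). \tag{C2}$$

The hidden field on spin $i$ is $N^{-1}\sum_\nu\xi_i^\nu y_\nu$. Each term has variance $O(1/N)$. By (C1) and (P1), the total variance is

$$\frac{\ell^2}{N^2}\sum_\nu\Lambda''(\ell\phi^\nu)=\rho_N+O\Big(\frac1N\sum_\nu(\phi^\nu)^2\Big)=\rho+o(1).$$

By (A1), we may replace this field by a Gaussian of variance $\rho$, with error $o(1)$. Its mean is

$$\rho_N\sigma_i+\frac{v\ell^2}{N^2}(B\sigma)_i+\sum_\nu\xi_i^\nu r(\phi^\nu),\qquad r(\phi)=\frac\ell N\big[\Lambda'(\ell\phi)-v\ell\phi\big].$$

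The magnitude of the second term, averaged over $i$, is at most $v\ell^2\|B\|/N^2=O(N^{1/k-1/2})$. For $\nu\le q$, we use the uniform convergence $r(\phi)\to\beta k\phi^{k-1}$ on $[-1,1]$.

For $\nu>q$, Eq. (C1) gives $|r(\phi)|\le\bar r(|\phi|)$, where $\bar r(x)=C(N^{4/k-1}x^3+x^{k-1})$. For a suitable sign vector $\tau$, (P2) and the rearrangement inequality give

$$\frac1N\sum_i\Big|\sum_{\nu>q}\xi_i^\nu r(\phi^\nu)\Big|=\sum_{\nu>q}\phi^\nu(\tau)\,r(\phi^\nu(\sigma))\le\sum_{n\le p}a_n\,\bar r\big(\min(\omega,a_n)\big).$$

The terms with $n\le N/\ln N$ sum to at most $C\omega\sum_nn^{-3/2}$. The remaining terms sum to at most $CpN^{4/k-3}\ln^2N=o(1)$. Since $\psi$ is Lipschitz, (C2) follows.

### 2. Proof of Theorem 4(a)

Shifting the Gaussian in the definition of $f$ gives $f(g)=\frac12e^{-g-\rho/2}\,\mathbb E\,\mathrm{sech}(g+\sqrt\rho\,G)$. Hence, for $\sigma_i=\pm1$,

$$-2\sigma_if(\sigma_ig)=\kappa_\rho(g)(\tanh g-\sigma_i). \tag{C3}$$

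For $\nu>q$, put $z_\alpha^\nu=N^{-1}\sum_{i\in\alpha}\xi_i^\nu\sigma_i$. Let $\Omega=\sum_\alpha\max_{\nu>q}|z_\alpha^\nu|$, so that $\omega\le\Omega$.

By Hoeffding's inequality, with probability tending to one, the type fractions are $\pi_\alpha+o(1)$ and all the sums $N^{-1}\sum_{i\in\alpha}\xi_i^\nu$ are uniformly $o(1)$. The initial state is constant on types, so $\Omega(0)=o(1)$. By (C2) and (C3), the drift of each $z^\nu_\alpha$ is

$$-\kappa_\rho(g_\alpha)z_\alpha^\nu+O(\Omega)+o(1).$$

Likewise, the drift of $m_\alpha$ is the right side of (11) plus $O(\Omega)+o(1)$.

Each of these variables makes jumps of size $O(1/N)$ at total rate at most $N$. By the exponential martingale inequality, its martingale part exceeds $N^{-1/4}$ on $[0,T]$ with probability at most $2e^{-c\sqrt N}$. A union bound covers all of them.

Thus $\Omega(t)\le o(1)+C\int_0^t\Omega$, and Gronwall's inequality gives $\sup_{t\le T}\Omega=o(1)$. The vector field in (11) is Lipschitz, so a second application gives convergence of the $m_\alpha$.

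Finally, $W=-\int_0^T\sum_\mu\dot u^\mu\,\mathbb E[\zeta^\mu\cdot\sigma]\,dt$. The work formula follows by bounded convergence. $\square$

### 3. Proof of Theorem 4(b)

Set $c=\inf\Lambda''/(4v)$. Then $R_i\ge4c\rho_N$ for every $i$. For $T\le e^{c\rho_N}$, Eq. (6) gives

$$\Delta S\ge c\rho_N\sum_i\delta_i-N, \tag{C4}$$

which is the statement about driving.

For relaxation, use (C1) to write $\Lambda(z)=\Lambda(0)+vz^2/2+O(z^4+z^k)$, and sum over $z=\ell\phi^\nu$. By (P1), the quadratic part varies over the cube by at most

$$\frac{v\ell^2\|B\|}N=O\big(N\rho_N\sqrt{N/p}\big)=o(N\rho_N).$$

By (P2), the remainder is at most

$$C\sum_{n\le p}\big(\ell^4a_n^4+\ell^ka_n^k\big)\le CN+CpN^{4/k-2}\ln^2N=o(N\rho_N).$$

Eq. (4) now gives $\Delta S=o(N\rho_N)$ from every initial state. Comparison with (C4) shows that $N^{-1}\sum_i\delta_i\to0$. $\square$
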